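# A one-integral proof of the linear rate of robust coordinate gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaïffas and Merad showed that coordinate gradient descent, run on a strongly convex risk with robust estimates of the partial derivatives, converges linearly down to a statistical error. We give a proof of their theorem that consists of two displayed inequalities. A scalar integral is cut in two: the first piece averages to the definition of strong convexity, and the second is bounded by the statistical error. The two intermediate results of the classical proof, sufficient decrease and the Polyak–Łojasiewicz inequality, are not needed. The argument recovers the original constants, treats all sampling distributions at once, and gives a bound that can hold with equality. We also describe what remains true when the iterates may leave the parameter set.

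## 1 Introduction

Empirical averages are unreliable when data are heavy-tailed or corrupted, and so are the learning algorithms built on them. Gaïffas and Merad (2022) proposed an inexpensive remedy, which is to run coordinate gradient descent (CGD) with a robust scalar estimate of each partial derivative. Their main result, Theorem 1 of that paper, turns any uniform guarantee on these estimates into a bound on the excess risk. Our purpose is to simplify its proof.

**Setting.** Let $\Theta\subset\mathbb R^d$ be convex and let $R:\mathbb R^d\to\mathbb R$ be differentiable, with partial derivatives $g_1,\dots,g_d$. Let $\theta^\star$ minimize $R$ over $\Theta$, and put $R^\star=R(\theta^\star)$. In supervised learning, $R(\theta)=\mathbb E[\ell(X^\top\theta,Y)]$ for a smooth convex loss $\ell$, and $\Theta$ is compact, but neither fact is used below. We write $e_1,\dots,e_d$ for the canonical basis and $\|\cdot\|$ for the Euclidean norm.

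**The classical proof.** The shortest earlier argument we know is the one presented by Wright (2015) and Karimi et al. (2016), which Gaïffas and Merad adapt to inexact derivatives. With the notation of Section 2, it first completes a square to show that an update $\theta\mapsto\theta^+$ of coordinate $j$ achieves the *sufficient decrease*

$$
R(\theta^+)-R(\theta)\le-\frac{g_j(\theta)^2}{2L_j}+\frac{\epsilon_j^2}{2L_j}. \tag{1}
$$

It then compares the average of these decreases with $\|\nabla R(\theta)\|^2$. To eliminate this norm, it minimizes the strong convexity lower bound over $\mathbb R^d$, which gives the *Polyak–Łojasiewicz inequality*

$$
\|\nabla R(\theta)\|^2\ge2\lambda\big(R(\theta)-R^\star\big). \tag{2}
$$

The gradient norm appears in neither the hypotheses nor the conclusion. One lemma introduces it and another removes it, and this detour can be skipped.

**Main contributions.**

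- We prove the theorem directly from its hypotheses, with the original constants for both uniform and importance sampling (Section 2). The only tool is the fundamental theorem of calculus.
- The original proof relies on the iterates staying in $\Theta$. We show that the statement can fail otherwise, and deduce from our argument two versions that need no such condition (Section 3).

## 2 Robust coordinate gradient descent

### 2.1 Iterations

Let $\widehat g_1,\dots,\widehat g_d$ be estimators of $g_1,\dots,g_d$ built from the data. Coordinates $j_0,j_1,\dots$ are drawn from a distribution $p$ with all $p_j>0$, independently of each other and of the estimators. Starting from $\theta^{(0)}\in\Theta$, the algorithm computes

$$
\theta^{(t+1)}=\theta^{(t)}-\frac{\widehat g_{j_t}(\theta^{(t)})}{L_{j_t}}\,e_{j_t}, \tag{3}
$$

where the $L_j$ are the smoothness constants introduced next.

### 2.2 Excess risk under strong convexity

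The estimators enter the analysis only through the following property.

**Definition 1.** Given $\delta\in(0,1)$, the estimators have *error vector* $\epsilon=\epsilon(\delta)\in\mathbb R_+^d$ if the event

$$
\mathcal E=\big\{\,|\widehat g_j(\theta)-g_j(\theta)|\le\epsilon_j\ \text{ for all } j \text{ and all }\theta\in\Theta\,\big\}
$$

has probability at least $1-\delta$.

The event is simultaneous in $j$, as it is in the proof of Gaïffas and Merad. Guarantees known only for each $j$ separately give the error vector $\epsilon(\delta/d)$ by a union bound. Of their assumptions on the risk, we keep two.

**Assumption 1.** There are $L_1,\dots,L_d>0$ such that $|g_j(\theta+se_j)-g_j(\theta)|\le L_j|s|$ whenever $\theta$ and $\theta+se_j$ lie in $\Theta$. The smallest and largest of them are written $L_{\min}$ and $L_{\max}$.

**Assumption 2.** There is $\lambda>0$ such that, whenever $\theta$ and $\theta+u$ lie in $\Theta$,

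$$
\langle\nabla R(\theta),u\rangle+\frac\lambda2\|u\|^2\le R(\theta+u)-R(\theta). \tag{4}
$$

The rate and the statistical error are

$$
\rho=\lambda\min_j\frac{p_j}{L_j}
\qquad\text{and}\qquad
\sigma=\frac1\rho\sum_{j=1}^d\frac{p_j\epsilon_j^2}{2L_j}. \tag{5}
$$

As usual, $\lambda\le L_j$ as soon as $\Theta$ contains two distinct points $\theta$ and $\theta+se_j$. Indeed, applying (4) in both directions and adding gives $\lambda s^2\le s\,(g_j(\theta+se_j)-g_j(\theta))\le L_js^2$. We leave aside the degenerate sets with no such pair for any $j$, in which CGD cannot move and Assumption 1 is void. Hence $0<\rho\le1$.

We call the iterates *confined* if, on $\mathcal E$, the points $\theta^{(0)},\dots,\theta^{(T)}$ lie in $\Theta$ for every draw of the coordinates. This is automatic when $\Theta=\mathbb R^d$. The original proof also uses confinement, since it applies at every iterate hypotheses that are made only on $\Theta$. We return to this point in Section 3.

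**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that the estimators have error vector $\epsilon(\delta)$, and that the iterates (3) are confined. Let $\mathbb E$ denote expectation over the coordinates. On $\mathcal E$, and thus with probability at least $1-\delta$,*

$$
\mathbb E\big[R(\theta^{(T)})\big]-R^\star\le(1-\rho)^T\big(R(\theta^{(0)})-R^\star\big)+\big(1-(1-\rho)^T\big)\,\sigma. \tag{6}
$$

*In particular, uniform sampling $p_j=1/d$ gives*

$$
\mathbb E\big[R(\theta^{(T)})\big]-R^\star\le\big(R(\theta^{(0)})-R^\star\big)\Big(1-\frac{\lambda}{dL_{\max}}\Big)^T+\frac{L_{\max}}{2\lambda L_{\min}}\|\epsilon(\delta)\|^2, \tag{7}
$$

*and importance sampling $p_j=L_j/\sum_kL_k$ gives*

$$
\mathbb E\big[R(\theta^{(T)})\big]-R^\star\le\big(R(\theta^{(0)})-R^\star\big)\Big(1-\frac{\lambda}{\sum_kL_k}\Big)^T+\frac1{2\lambda}\|\epsilon(\delta)\|^2. \tag{8}
$$

Inequalities (7) and (8) are the two assertions of Theorem 1 in Gaïffas and Merad (2022). Appendix A.1 contains the whole proof. It compares the actual update with a fictitious one, which moves coordinate $j$ by $\rho(\theta_j^\star-\theta_j)/p_j$ and therefore travels on average a fraction $\rho$ of the way to $\theta^\star$. Comparisons of this kind come from composite optimization, see Section 4.

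**Comparison with the classical proof.** Our argument establishes neither (1) nor (2). It does not expand the noisy step into signal, noise and cross terms, it forms no gradient norm, and it solves no minimization problem. Strong convexity is used once, exactly as written in (4), with $u=\theta^\star-\theta$. The classical proof is already short, so the saving lies in these eliminated steps more than in length.

The two routes are related: for iteration (3), optimizing the cutting point in our key inequality (9) would give back (1). However, the instance of (9) that we use is weaker than (1). It survives a projection step (Proposition 1 below), whereas (1) does not.

**Sharpness.** Take $\Theta=\mathbb R^d$, $R(\theta)=\lambda\|\theta\|^2/2$, $L_j=\lambda$, $p_j=1/d$ and $\widehat g_j=g_j+\epsilon_j$. Then $\rho=1/d$ and $\sigma=\|\epsilon\|^2/(2\lambda)$. With probability $(1-\rho)^T$, coordinate $j$ has not been drawn after $T$ steps and keeps its initial value. Otherwise it equals $-\epsilon_j/\lambda$. So (6) is an equality in this example, for all $d$, $T$, $\epsilon$ and $\theta^{(0)}$.

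## 3 Theoretical guarantees without confinement

Confinement does not follow from the other hypotheses, and it cannot be deleted from the statement. Consider least squares on $\Theta=[-1,1]^2$ with $Y=0$ and $X=(N_1,\,2N_1+N_2)$, where $N_1,N_2$ are independent standard Gaussians. Then

$$
R(\theta)=\tfrac12(\theta_1+2\theta_2)^2+\tfrac12\theta_2^2,\qquad L_1=1,\qquad L_2=5,\qquad\theta^\star=0 .
$$

Let $\widehat g_j$ equal $g_j$ on $\Theta$ and a constant $M$ elsewhere, so that $\epsilon=0$. Every hypothesis listed in the original theorem holds. From $\theta^{(0)}=(0,1)$, drawing the first coordinate twice leads to $(-2,1)$ and then to $(-2-M,1)$. Therefore $\mathbb E[R(\theta^{(2)})]\ge p_1^2M^2/2$, which violates (7) and (8) for large $M$.

The condition can be dispensed with, at no cost in the constants, either by counting only the trajectories that stay in $\Theta$ or by projecting.

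**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that the estimators have error vector $\epsilon(\delta)$, and that $\Theta$ has nonempty interior. The following hold on $\mathcal E$.*

*(a) Let $A_t$ be the event that the iterates $\theta^{(0)},\dots,\theta^{(t)}$ of (3) all lie in $\Theta$. Then (6)–(8) hold with left-hand side $\mathbb E\big[(R(\theta^{(T)})-R^\star)\mathbf 1_{A_T}\big]$.*

*(b) If $\Theta$ is a product of closed intervals $\Theta_j$ and each update (3) is followed by projection onto $\Theta$, then (6)–(8) hold as stated.*

Both parts are proved in Appendix A.2. Part (b) allows $\nabla R(\theta^\star)\neq0$, and (1) can then fail. For $R(\theta)=(\theta+1)^2/2$ on $[0,1]$, the exact projected step from $0$ does not move, while (1) would require a decrease of $1/2$.

## 4 Related works

Linear rates for randomized CGD on smooth strongly convex functions, including sampling proportional to the $L_j$, are due to Nesterov (2012). Inequality (2) goes back to Polyak (1963), and Karimi et al. (2016) made it the basis of short convergence proofs, which have the advantage of covering some nonconvex functions. With exact derivatives and arbitrary sampling, the rate $\rho$ in (5) appears in Richtárik and Takáč (2016), who use weighted forms of (1) and (2). The same route is taken for biased gradients by Ajalloeian and Stich (2020), and for perturbed coordinate descent by Avrachenkov et al. (2026).

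The idea of comparing an update with a move towards the optimum is not ours. Nesterov (2013) uses it for composite gradient methods, and Richtárik and Takáč (2014) for composite coordinate descent. Fractional trial steps also drive the analysis of dual coordinate ascent by Shalev-Shwartz and Zhang (2013). The closest argument we know is Lemma 2 of Lee and Wright (2020), where the move is rescaled by the inverse sampling probabilities. They treat a more general composite problem with multiplicative inexactness. Their proof passes through the minimum of a model and the values of the objective along a segment, and then tunes two parameters.

Additive errors in the coordinate subproblem are studied by Tappenden et al. (2016). They require that no update increase the objective, which estimated derivatives do not guarantee.

What we add to these works is the observation that one explicit trial step matches (4) term by term, while the rest of the integral absorbs the estimation error. This yields the constants of Gaïffas and Merad with no intermediate lemma.

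## 5 Conclusion

The excess risk bound for robust CGD follows from cutting one integral and averaging over the coordinates. The two pieces correspond to the optimization error and the statistical error. The same computation covers any sampling distribution with positive weights, and it extends in a few lines to projected iterations and to trajectories discarded when they leave the parameter set.

## A Proofs

### A.1 Proof of Theorem 1

Fix the estimators in the event $\mathcal E$, so that only the coordinates are random. Condition on $\theta^{(t)}=\theta$, where $t<T$, and write $g_j=g_j(\theta)$. If coordinate $j$ is drawn, it moves by $h_j=-\widehat g_j(\theta)/L_j$, and thus $|g_j+L_jh_j|\le\epsilon_j$.

The segment from $\theta$ to $\theta+h_je_j$ lies in $\Theta$. Along it, Assumption 1 places $g_j(\theta+se_j)$ below $g_j+L_js$ for $s\ge0$, and above it for $s\le0$. Integrating, and cutting the integral at any $v\in\mathbb R$, we get

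$$
\begin{aligned}
R(\theta+h_je_j)-R(\theta)
&\le\int_0^{h_j}(g_j+L_js)\,ds
=\Big[g_js+\frac{L_js^2}{2}\Big]_0^{v}+\Big[\frac{(g_j+L_js)^2}{2L_j}\Big]_v^{h_j}\\
&\le g_jv+\frac{L_jv^2}{2}+\frac{\epsilon_j^2}{2L_j}.
\end{aligned} \tag{9}
$$

Take $v=\rho u_j/p_j$ with $u=\theta^\star-\theta$, multiply by $p_j$ and sum over $j$. Using $\rho L_j/p_j\le\lambda$ and then (4),

$$
\mathbb E\big[R(\theta^{(t+1)})\mid\theta^{(t)}=\theta\big]-R(\theta)
\le\rho\Big(\langle\nabla R(\theta),u\rangle+\frac\lambda2\|u\|^2+\sigma\Big)
\le\rho\big(R^\star-R(\theta)+\sigma\big). \tag{10}
$$

So $a_t=\mathbb E[R(\theta^{(t)})]-R^\star-\sigma$ satisfies $a_{t+1}\le(1-\rho)a_t$. Since $\rho\le1$, this gives $a_T\le(1-\rho)^Ta_0$, which is (6).

For uniform sampling, (5) reads $\rho=\lambda/(dL_{\max})$ and $\sigma=\frac{L_{\max}}{2\lambda}\sum_j\epsilon_j^2/L_j$, which gives (7). For importance sampling it reads $\rho=\lambda/\sum_kL_k$ and $\sigma=\|\epsilon\|^2/(2\lambda)$, which gives (8). $\square$

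### A.2 Proof of Proposition 1

We keep the notation of A.1. As $\Theta$ has nonempty interior, $\lambda\le L_j$ for every $j$, and hence $\rho\le p_j$ for every $j$.

**Part (a).** Put $Z_t=(R(\theta^{(t)})-R^\star)\mathbf 1_{A_t}\ge0$. It suffices to show that

$$
\mathbb E[Z_{t+1}\mid j_0,\dots,j_{t-1}]\le(1-\rho)Z_t+\rho\sigma,
$$

since the proof then ends as in A.1. Outside $A_t$ we have $Z_t=Z_{t+1}=0$. On $A_t$, if all $d$ possible updates stay in $\Theta$, the inequality is (10).

In the remaining case, some coordinate $k$ leads out of $\Theta$, and drawing it gives $Z_{t+1}=0$. Any other coordinate $j$ gives $Z_{t+1}\le Z_t+\epsilon_j^2/(2L_j)$. This follows from (9) with $v=0$ if the update stays in $\Theta$, and from $Z_{t+1}=0$ if it does not. The conditional expectation is therefore at most $(1-p_k)Z_t+\rho\sigma\le(1-\rho)Z_t+\rho\sigma$.

**Part (b).** The projected increment $\bar h_j$ is the point of the interval $\Theta_j-\theta_j$ nearest to $h_j$. This interval contains $0$ and $u_j$, hence also $v=\rho u_j/p_j$. Consequently $\bar h_j$ lies between $v$ and $h_j$. The function $Q(a)=\int_0^a(g_j+L_js)\,ds$ is convex, so

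$$
R(\theta+\bar h_je_j)-R(\theta)\le Q(\bar h_j)\le\max\{Q(v),Q(h_j)\}\le g_jv+\frac{L_jv^2}{2}+\frac{\epsilon_j^2}{2L_j}.
$$

The first inequality is the integration step of A.1, applied to $\bar h_j$. The last is the bound on the integral in (9), which does not require $\theta+h_je_j\in\Theta$. Thus (10) holds for the projected iteration, and (6)–(8) follow as before. $\square$
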